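\documentclass[oneside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\fa}{\mathcal F}
\newcommand{\tr}{\mathcal T}
\newcommand{\un}{\mathcal U}
\newcommand{\ov}{\mathcal O}
\newcommand{\Bi}{\mathcal B}
\newcommand{\Pg}{\mathcal P}
\newcommand{\FOUR}{\mathcal{FOUR}}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\sem}{\mathit{sem}}
\newcommand{\aw}{\mathit{aw}}
\newcommand{\med}{\mathrm{med}}

\title{Replacing Hypotheses by a Single Default Value\\
in Logic Programs over Distributive Bilattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loyer, Spyratos and Stamate showed that, on Datalog programs with
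negation, two instances of their hypothesis founded semantics are the
well-founded and the Kripke-Kleene semantics. We treat all hypotheses,
for function-free Fitting programs over a distributive bilattice with
negation and finite, possibly incomplete, databases. First, the
hypothesis founded semantics is always a part of the well-founded model
of a program of linear size, with equality on the original atoms for
three-valued programs and hypotheses. Second, we determine exactly when
a set of default values can be replaced, after rewriting the rules, by
one given default value. Whenever this is possible, a linear rewriting
suffices. In particular, the everywhere false hypothesis replaces all
others if and only if the underlying lattice is Boolean and has more
than two elements. We also solve the same problem for the any-world
semantics of Loyer and Straccia, where the everywhere false hypothesis
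always suffices.
\end{abstract}

\section{Introduction}

A server that integrates reports from several sources must decide what
to do with the facts that the reports and its own rules leave open.
Loyer, Spyratos and Stamate \cite{LSS} let the server supply a
\emph{hypothesis} $H$, which gives each atom a default value in a
bilattice. By repeatedly applying the rules of a program $\Pg$ and
adopting the part of $H$ that the rules confirm, one obtains the
\emph{hypothesis founded semantics} $\sem^H_\Pg$.

Write $H_\beta$ for the hypothesis that is everywhere $\beta$, and
$\fa,\tr,\un,\ov$ for false, true, underdefined and overdefined. The
main theorem of \cite{LSS} concerns Datalog programs with negation and
two hypotheses: $H_\fa$ gives the well-founded semantics \cite{VRS}, and
$H_\un$ gives the Kripke-Kleene semantics \cite{F85}. It does not say how
the other hypotheses are related to these two, or to each other.

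\begin{example}\normalfont
Two agencies repeat each other's reports, as far as their own evidence
$e$ or $e'$ allows:
\[
p\leftarrow e\otimes q,\qquad q\leftarrow e'\otimes p .
\]
If $e$ and $e'$ are overdefined, these rules confirm any common default
value for $p$ and $q$, so the answer depends entirely on the hypothesis.
Now suppose that a server implements only $H_\fa$. Can an arbitrary set of
rules, intended for another hypothesis, be rewritten so that this server
gives the intended answers on every database? For $H_\tr$ it is enough to
work with the negations of the predicates. For $H_\ov$ we shall see that
the answer is negative in Belnap's logic $\FOUR$, but positive in the
product of two copies of $\FOUR$.
\end{example}

The closest later work is by Loyer and Straccia \cite{LS05,LS06}. Their
\emph{any-world semantics}, written $\aw^H_\Pg$ below, may adopt a portion
of a default value, whereas $\sem^H_\Pg$ adopts all of it or none. For
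this variant they extended the theorem of \cite{LSS} to all Fitting
programs, and to stable models. The identification with the well-founded
and stable semantics is again for the hypothesis $H_\fa$. A related
parameterized semantics is studied in \cite{LSS00}, where the models of
one program are compared under four default values.

We work with function-free programs, finite databases in which facts may
be underdefined, and a bilattice $L\odot L$, where $L$ is any nontrivial
bounded distributive lattice. We show the following.
\begin{itemize}
\item For every $\Pg$ and $H$ there is a program $\Pg^H$ of linear size
whose well-founded model, on the atoms of $\Pg$, is $\aw^H_\Pg$. The
semantics $\sem^H_\Pg$ is a part of this model, and equals it when $\Pg$
and $H$ are three-valued (Theorem~\ref{wf}). This contains the main
theorem of \cite{LSS}.
\item For $\sem$, an explicit condition on $L$ determines whether a set
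of default values can be replaced by a single value $\beta$
(Theorem~\ref{main}). If it holds, there is a linear, clause by clause
rewriting. If it fails, some program with one rule has no rewriting of
any size. Some $\beta$ replaces all default values exactly when $L$ is
Boolean with more than two elements (Corollary~\ref{cor}).
\item For $\aw$, the values that $\beta$ replaces are exactly those between
$\beta\otimes\neg\beta$ and $\beta\oplus\neg\beta$ in the knowledge
ordering (Theorem~\ref{any}).
\end{itemize}
To our knowledge, neither classification was known.

Two of our tools are familiar. Pairing each rule with a dual rule is a
variation on Clark's completion; see for instance \cite{Mar}. Bounding
the length of an induction by counting orbits, and then using locality,
is a standard method of finite model theory \cite{Lib}. Our negative
results do not conflict with the equivalence of least and greatest
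fixpoints on finite structures \cite{Imm}, because Fitting programs are
monotone in their facts for the knowledge ordering.

Section 2 recalls the two semantics. Section 3 relates arbitrary
hypotheses to the well-founded semantics. Section 4 proves the two
classifications, and Section 5 contains concluding remarks.

\section{Preliminaries}

\subsection{Bilattices}

Let $\langle L,\sqcap,\sqcup,0,1\rangle$ be a bounded distributive lattice
with $0\neq1$ and ordering $\sqsubseteq$. The bilattice $\Bi=L\odot L$
consists of the pairs $x=\langle x_1,x_2\rangle$ of elements of $L$, called
the \emph{components} of $x$. The operations $\otimes$ and $\oplus$ are
componentwise meet and join, the knowledge ordering $\le_k$ is
componentwise, and
\[
x\wedge y=\langle x_1\sqcap y_1,x_2\sqcup y_2\rangle,\quad
x\vee y=\langle x_1\sqcup y_1,x_2\sqcap y_2\rangle,\quad
\neg x=\langle x_2,x_1\rangle .
\]
All five operations are $\le_k$-monotone. We put
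$\fa=\langle0,1\rangle$, $\tr=\langle1,0\rangle$,
$\un=\langle0,0\rangle$ and $\ov=\langle1,1\rangle$. These four values form
$\FOUR$. Every nontrivial distributive bilattice with negation has the
form $L\odot L$ (see \cite{Avr}).

A \emph{polynomial} is a function built from the five operations and
constants. Any pair of lattice polynomials in the components of the
arguments defines a polynomial, because
$\langle x_1,x_1\rangle=(x\otimes\tr)\oplus(\neg x\otimes\fa)$ and
$\langle x_1,y_2\rangle=(x\otimes\tr)\oplus(y\otimes\fa)$.
For $v\in\Bi$ and a nonempty finite family $(z^i)$ in $\Bi$, put
\[
\med_v(z^i:i)=\Bigl(\bigotimes_i z^i\Bigr)\oplus
\Bigl(v\otimes\bigoplus_i z^i\Bigr).
\]
This value is $v$ if some $z^i$ is $v$, and it is $w$ if all $z^i$ are $w$.

We use the prime filter theorem: a filter of $L$ disjoint from an ideal
extends to a prime filter disjoint from that ideal \cite{DP}.

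\subsection{Fitting programs}

Formulas are built from literals, equalities between variables and
elements of $\Bi$, using $\wedge,\vee,\otimes,\oplus,\exists,\forall$
\cite{F93}. Equalities take the values $\tr$ and $\fa$. There are no
function symbols or individual constants. Negations of compound formulas
are pushed to the atoms. The quantifiers $\bigoplus_y$ and $\bigotimes_y$
are definable: $\bigoplus_y\psi$ is
$(\tr\otimes\exists y\,\psi)\oplus(\fa\otimes\forall y\,\psi)$, and
$\bigotimes_y\psi$ is obtained by exchanging $\exists$ and $\forall$.

A \emph{rule set} $R$ has finitely many \emph{input} and \emph{derived}
predicates, and one clause $p(\bar x)\leftarrow\psi(\bar x)$ for each
derived predicate. A \emph{database} $F$ has a nonempty finite domain
and gives each ground input atom a value in $\Bi$, possibly $\un$. A
\emph{program} is a pair $\Pg=\langle F,R\rangle$. As in \cite{LSS}, a fact
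is read as a clause $A\leftarrow F(A)$; we do this also when $F(A)=\un$.
Thus each ground atom $A$ has exactly one instantiated clause
$A\leftarrow B_A$. An atom that should simply receive its default value
is given the clause $A\leftarrow A$.

An \emph{interpretation} maps ground atoms to $\Bi$, and extends to closed
formulas as usual. We regard $F$ as an interpretation that is $\un$ on the
derived atoms. A \emph{hypothesis} is an interpretation with one
\emph{default value} for each predicate. Finite instantiated programs are
the case of nullary predicates, so for them hypotheses are arbitrary.

Put $\Phi(I)(A)=I(B_A)$. Finitely generated distributive lattices are
finite, so each fixpoint iteration below takes place in a finite
subbilattice and terminates. In particular, $L$ need not be complete.

\subsection{Hypothesis founded semantics}

We recall the definitions of \cite{LSS}. An atom $A$ is \emph{defined} in
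$I$ if $I(A)\ne\un$. Two interpretations are \emph{compatible} if they
agree wherever both are defined. We call $I$ a \emph{part} of $J$, and
write $I\le J$, if $J$ agrees with $I$ wherever $I$ is defined. Let $I_\ov$
be $I$ with every value $\un$ changed to $\ov$. Then $I\le J$ if and only
if $I\le_kJ\le_kI_\ov$, and in that case $J_\ov\le_kI_\ov$.

We call $I(B)$ and $I_\ov(B)$ the \emph{lower} and \emph{upper} values of a
formula $B$ in $I$, and write $B\equiv_Iv$ if both are $v$. Put $T(I)(A)=v$
if $B_A\equiv_Iv$, and $T(I)(A)=\un$ if there is no such $v$. The operator
$T$ is $\le$-monotone, both in $I$ and in the database. Moreover,
\begin{equation}\label{bounds}
I\le T(I)\quad\text{implies}\quad I\le_k\Phi(I)\ \text{ and }\
\Phi(I_\ov)\le_kI_\ov .
\end{equation}

Given $H$, call $J$ \emph{sound for} $I$ if $J\le H$, $J$ is compatible
with $I$, and $J\le T(I\oplus J)$. The join of all such $J$ is sound for
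$I$. It is called the \emph{support} and written $s(I)$. The semantics
$\sem^H_\Pg$ is the limit of the \emph{stages}
\[
I_0=F,\qquad I_{n+1}=T(I_n)\oplus s(I_n).
\]

\begin{lemma}\label{basic}
\begin{enumerate}
\item $I_n\le T(I_n)$ and
$I_n\le I_n\oplus s(I_n)\le I_{n+1}\le T(I_n\oplus s(I_n))$. The limit $M$
satisfies $T(M)=M$ and $s(M)\le M$.
\item If $I\le M$ and $J$ is sound for $I$, then $J\le M$.
\item If $F\le F'$, then $M$ is a part of the limit $M'$ obtained from $F'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $F\le T(F)$. If $I_n\le T(I_n)$, then $T(I_n)$ and $s(I_n)$ are
both parts of $T(I_n\oplus s(I_n))$. This gives the displayed chain, and
hence $I_{n+1}\le T(I_{n+1})$. At the limit, $M\le T(M)\le M$ and $s(M)\le M$.

(2) We show that $J$ is compatible with every $I_n$. Both $J$ and $F$ are
parts of $T(I\oplus J)$. If $J$ is compatible with $I_n$, then $J$ and
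$T(I_n)$ are parts of $T(I\oplus J\oplus I_n)$, while $J$ and $s(I_n)$ are
parts of $H$. So $J$ is compatible with $I_{n+1}$. It follows that $J$ is
sound for $M$, and $J\le s(M)\le M$.

(3) If $I_n\le M'$, then $T(I_n)\le M'$ by monotonicity. Also $s(I_n)$
remains sound for $I_n$ over $F'$, so $s(I_n)\le M'$ by (2).
\end{proof}

\subsection{Any-world semantics}

Least and greatest fixpoints are taken with respect to $\le_k$. Following
Loyer and Straccia \cite{LS05,LS06}, let $\sigma(I)$ be the greatest $J$
with $J\le_kH\otimes\Phi(I\oplus J)$. Let $\Gamma(I)$ be the least fixpoint
of $X\mapsto\Phi(X)\oplus\sigma(I)$. We call the fixpoints of the monotone
operator $\Gamma$ the \emph{$H$-closed models}, and write $\aw^H_\Pg$ for
the least one.

For $H=H_\un$ this is the least fixpoint of $\Phi$, that is, the
Kripke-Kleene model. We use the following theorem of \cite{LS06}:
\emph{the $H_\fa$-closed models are the stable models in the sense of
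Fitting \cite{F93}, so that $\aw^{H_\fa}_\Pg$ is the well-founded model.}

The model $\aw^H_\Pg$ is computed by three nested finite iterations, and
prolonging them changes nothing. Hence, for a fixed rule set and domain,
it is given on any finitely many databases by the same polynomials in
the facts. For the same reason it commutes with homomorphisms of
bilattices.

\begin{lemma}\label{closed}
$I$ is $H$-closed if and only if it is both the least fixpoint of
$X\mapsto\Phi(X\oplus(H\otimes I))$ and the greatest fixpoint of
$Y\mapsto\Phi(I\oplus(H\otimes Y))$. In that case $\Phi(I)=I$.
\end{lemma}

\begin{proof}
Let $Y_I$ be the greatest fixpoint of the second map, and $X_I$ the least
fixpoint of $X\mapsto\Phi(X\oplus\sigma(I))$. For monotone $f$ and $g$, the
map $f$ sends the least (greatest) fixpoint of $gf$ to that of $fg$. So
$\sigma(I)=H\otimes Y_I$ and $\Gamma(I)=X_I\oplus\sigma(I)$. If $\Gamma(I)=I$,
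then $\sigma(I)\le_kI$ and $X_I=\Phi(I)=Y_I$. Since $\sigma(I)\le_kY_I$, we
get $I=X_I=Y_I$ and $\sigma(I)=H\otimes I$. Conversely, the two conditions
give $\sigma(I)=H\otimes I$ and $X_I=I$, so $\Gamma(I)=I$.
\end{proof}

All fixpoints of these two maps agree with $F$ on the input atoms. So
input atoms may be treated as constants when Lemma~\ref{closed} is
applied. Their default values are irrelevant to both semantics.

\section{Hypotheses and the Well-Founded Semantics}

\begin{definition}[The program $\Pg^H$]
Add a predicate $\bar p$ for each derived predicate $p$. Let $B^*$ be
obtained from $B$ by replacing each derived atom $C$ with
$\med_{H(C)}(C,\neg\bar C)$. The program $\Pg^H$ has the database of $\Pg$
and, for each rule $A\leftarrow B$ of $\Pg$, the rules
\[
A\leftarrow B^*,\qquad \bar A\leftarrow\neg B^* .
\]
\end{definition}

The size of $\Pg^H$ is linear in that of $\Pg$. The substitution needs
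only the truth connectives, since
$\med_v(x,y)=(x\wedge y)\vee(x\wedge v)\vee(y\wedge v)$.

\begin{proposition}\label{double}
Suppose that $\beta\otimes\neg\beta\le_kH(A)\le_k\beta\oplus\neg\beta$ for
all derived atoms $A$. Then restriction to the atoms of $\Pg$ is a
$\le_k$-isomorphism from the $H_\beta$-closed models of $\Pg^H$ onto the
$H$-closed models of $\Pg$.
\end{proposition}

\begin{proof}
Write an interpretation of the derived atoms of $\Pg^H$ as a pair $(X,X')$,
where $X(A)$ is the value of $A$ and $X'(A)$ that of $\neg\bar A$. Then
$H_\beta$ becomes $(H_\beta,H_{\neg\beta})$. The operator $\Phi$ of $\Pg^H$
sends $(X,X')$ to $(\Phi(Z),\Phi(Z))$, where
$Z(A)=\med_{H(A)}(X(A),X'(A))$. So, for $\Pg^H$, all fixpoints of the maps
of Lemma~\ref{closed} are pairs with equal entries. If
$\beta\otimes\neg\beta\le_kv\le_k\beta\oplus\neg\beta$, distributivity gives
\[
\med_v\bigl(x\oplus(\beta\otimes y),\;x\oplus(\neg\beta\otimes y)\bigr)
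=x\oplus(v\otimes y).
\]
Hence, on pairs with equal entries, the two maps for $\Pg^H$ and $H_\beta$
are the two maps for $\Pg$ and $H$.
\end{proof}

\begin{proposition}\label{part}
$\sem^H_\Pg$ is a part of every $H$-closed model $W$ of $\Pg$.
\end{proposition}

\begin{proof}
We have $F\le W$. Suppose that $I=I_n\le W$, and put $J=s(I)$. Then
$J\le_kH\otimes\Phi(W\oplus J)$, so $J\le_k\sigma(W)\le_kW$.

Let $V=(I\oplus J)_\ov$. By Lemma~\ref{basic} and (\ref{bounds}),
$\Phi(V)\le_kV$. Also $\sigma(W)\le_kW\otimes H\le_kV$, because $I\le W$ and
$J\le H$. Thus $W=\Gamma(W)\le_kV$. We have shown $I\oplus J\le W$, and so
$I_{n+1}\le T(W)\le\Phi(W)=W$.
\end{proof}

An interpretation is \emph{three-valued} if its values lie in
$\{\fa,\un,\tr\}$. A program is three-valued if its constants and facts lie
in this set and it does not use $\oplus$. This includes Datalog programs
with negation.

\begin{theorem}\label{wf}
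Let $\Pg$ be any program and $H$ any hypothesis. Let $W$ be the well-founded
model of $\Pg^H$, restricted to the atoms of $\Pg$.
\begin{enumerate}
\item $W=\aw^H_\Pg$, and restriction is a bijection from the stable models
of $\Pg^H$ onto the $H$-closed models of $\Pg$.
\item $\sem^H_\Pg\le W$.
\item If $\Pg$ and $H$ are three-valued, then $\sem^H_\Pg=W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\fa\otimes\neg\fa=\un$ and $\fa\oplus\neg\fa=\ov$, (1) follows from
Proposition~\ref{double} with $\beta=\fa$ and the theorem of \cite{LS06}.
Then (2) follows from Proposition~\ref{part}.

For (3), let $I$ be three-valued. By induction on a body $B$, its lower
value lies in $\{\fa,\un,\tr\}$, and equals its upper value unless it is
$\un$. So $T(I)=\Phi(I)$. Hence $M=\sem^H_\Pg$ is three-valued and
$\Phi(M)=M$.

The iteration computing $J=\sigma(M)$ stays in $\FOUR$, so $J\le_kH$ gives
$J\le H$. Moreover $J\le_k\sigma(W)\le_kW$ and $M\le W$, so $J$ is compatible
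with $M$. Therefore $M\oplus J$ is three-valued, and
$J\le_k\Phi(M\oplus J)$ gives $J\le T(M\oplus J)$. Thus $J$ is sound for $M$,
and $J\le M$. It follows that $\Gamma(M)\le_kM$, whence $W\le_kM$. With (2),
this gives $M=W$.
\end{proof}

For $H_\fa$ and $H_\un$, part (1) says that $W$ is the well-founded and the
Kripke-Kleene model of $\Pg$, respectively. So part (3) contains Theorem 2
of \cite{LSS}. Equality can fail once $\oplus$ is allowed. For the rules
$p\leftarrow\tr\oplus q$ and $q\leftarrow\neg q$, the atom $p$ is true in the
well-founded model and underdefined in $\sem^{H_\fa}$. Theorem~\ref{wf}
therefore leaves open which hypotheses $\sem^{H_\fa}$ itself can replace.

\section{Replacing a Hypothesis}

\begin{definition}[Reduction]
A set $S\subseteq\Bi$ \emph{reduces} to $\beta\in\Bi$ if the following holds.
For every rule set $R$ and every hypothesis $H$ with values in $S$, there is
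a rule set $R'$ with the same input predicates such that, for every
database $F$, the interpretation $\sem^{H_\beta}_{\langle F,R'\rangle}$
agrees with $\sem^H_{\langle F,R\rangle}$ on all atoms of $R$. A value
$\alpha$ reduces to $\beta$ if $\{\alpha\}$ does. Reduction \emph{for $\aw$}
is defined in the same way.
\end{definition}

The rule set $R'$ may use any constants of $\Bi$ and any number of new
predicates, of any arity. Our criterion uses the following notion.

\begin{definition}[Local joins and meets]
An element $a\in L$ is a \emph{local join} of $\beta$ if there are finitely
many $c_i\in L$ with meet $0$, and elements
$m_i\in\{0,\beta_1,\beta_2,\beta_1\sqcup\beta_2\}$, such that
$a\sqcup c_i=m_i\sqcup c_i$ for all $i$. It is a \emph{local meet} of $\beta$
if there are finitely many $d_i\in L$ with join $1$, and elements
$n_i\in\{1,\beta_1,\beta_2,\beta_1\sqcap\beta_2\}$, such that
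$a\sqcap d_i=n_i\sqcap d_i$ for all $i$.
\end{definition}

We shall prove that a value $\alpha\ne\un$ reduces to $\beta$ exactly when
these three conditions hold:
\begin{itemize}
\item[(a)] $\beta\neq\un$.
\item[(b)] Each component of $\alpha$ is a local join and a local meet of
$\beta$.
\item[(c)] If $\beta$ is $\langle b,0\rangle$ or $\langle0,b\rangle$, one
component of $\alpha$ is $b$, and the other is not $0$, then there are
nonzero $c,c'\sqsubseteq b$ with $c\sqcap c'=0$.
\end{itemize}

\subsection{Translating a Program}

The conditions allow us to encode each truth value by a tuple of values,
in such a way that $\alpha$ is encoded by $(\beta,\dots,\beta)$.

\begin{lemma}\label{code}
If $\alpha\ne\un$ and (a)--(c) hold, there are polynomials $f_1,\dots,f_t$
and $g$ such that, for all $x\in\Bi$ and all $i$,
\begin{itemize}
\item[\rm(C1)] $f_i(\alpha)=\beta$, and $f_i(x)\ne\un$ if $x\ne\un$;
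\item[\rm(C2)] $g(x,\beta,\dots,\beta)=\alpha$;
\item[\rm(C3)] $g(x,f_1(x),\dots,f_t(x))=x$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\alpha=\beta$, take $f_1(x)=x$ and $g(x,z)=z$. If $\alpha=\neg\beta$, take
$f_1(x)=\neg x$ and $g(x,z)=\neg z$. Assume now that neither case holds.

Fix $j\in\{1,2\}$, put $a=\alpha_j$, and choose $c_i,m_i$ showing that $a$
is a local join. Write $m_i$ as the join of a possibly empty set of nonzero
components $\beta_l$. For each of them, include the polynomial
\[
x\mapsto\beta\ \text{ with its $l$-th component changed to }\
\beta_l\sqcap(x_j\sqcup c_i).
\]
It sends $\alpha$ to $\beta$, since $\beta_l\sqsubseteq a\sqcup c_i$. Let
$z_{il}$ be the $l$-th component of the corresponding argument of $g$, and
let $D_j$ be the meet over $i$ of $c_i\sqcup\bigsqcup_lz_{il}$. On the
encoding of $x$, the $i$-th term equals
\[
c_i\sqcup(m_i\sqcap x_j)=c_i\sqcup(a\sqcap x_j),
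\]
so $D_j$ takes the value $a\sqcap x_j$.

Dually, choose $d_i,n_i$ showing that $a$ is a local meet. For each factor
$\beta_l$ of $n_i$, include the polynomial that changes $\beta_l$ to
$\beta_l\sqcup(x_j\sqcap d_i)$. These also send $\alpha$ to $\beta$, and the
dual expression $E_j$ takes the value $a\sqcup x_j$ on the encoding of $x$.

Do this for both $j$, and let the $j$-th component of $g$ be
$(x_j\sqcup D_j)\sqcap E_j$. Absorption gives (C3). On the encoding of
$\alpha$ we have $D_j=E_j=\alpha_j$, which gives (C2).

It remains to avoid the value $\un$. Polynomials of the second kind have
values $\ge_k\beta$. Those of the first kind keep one component of $\beta$,
so we need only consider the case where $\beta$ has components $b$ and $0$.
It then suffices that $b\sqcap c_i\neq0$ whenever $m_i=b$. Suppose this fails
for some $i$. From $b\sqsubseteq a\sqcup c_i$ we get $b\sqsubseteq a$. Since
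$a\sqsubseteq b\sqcup c_h$ for all $h$, we also have $a\sqsubseteq b$. So
$a=b$, and the other component of $\alpha$ is nonzero because
$\alpha\notin\{\beta,\neg\beta\}$. By (c), we may then use the family
$c_1=c$, $c_2=c'$, $m_1=m_2=b$ instead.
\end{proof}

Encoding alone does not give a translation. Some entries of a tuple might
become defined although the encoded atom is not, and $H_\beta$ might be
applied to atoms for which it was not intended. We prevent both with
\emph{gates}, which are atoms that never take the value $\beta$.

\begin{proposition}\label{translate}
Let $\beta\neq\un$, and suppose that (a)--(c) hold for all
$\alpha\in S\setminus\{\un\}$. Then $S$ reduces to $\beta$. The translation
works clause by clause, does not increase the maximum arity, and has
linear size for fixed $\beta$ and fixed finite $S$.
\end{proposition}

\begin{proof}
\emph{The translation.} Choose $\varphi\in\{\fa,\tr\}$ different from $\beta$.
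For a derived atom $A$, take the polynomials of Lemma~\ref{code} for
$\alpha=H(A)$. If $H(A)=\un$, take $t=0$ and $g(x)=x$, so that (C3) still
holds. Introduce atoms $A',A'',A^1,\dots,A^t$ with new predicates and the
arguments of $A$. The gate of $A$ is $A''$. Put
\[
\mathit{on}_A=A''\oplus\neg A'',\qquad
\mathit{off}_A=A''\otimes\neg A'',
\]
\[
\hat A=g\bigl((A\otimes\mathit{on}_A)\oplus\mathit{off}_A,\,
A^1,\dots,A^t\bigr).
\]
For input atoms put $\hat A=A$. Let $\hat B$ be $B$ with each atom $C$
replaced by $\hat C$. Replace the rule $A\leftarrow B$ by
\begin{align*}
A&\leftarrow\hat B,\qquad
A'\leftarrow\varphi\otimes(A\oplus\neg A),\qquad
A''\leftarrow\varphi\oplus A',\\
A^i&\leftarrow\bigl(f_i(\hat B)\otimes(\mathit{Lo}\oplus\mathit{on}_A)\bigr)
\oplus(\mathit{Up}\otimes\mathit{off}_A)\qquad(1\le i\le t),
\end{align*}
where $\mathit{Lo}=\beta\otimes\bigotimes_hf_h(\hat B)$ and
$\mathit{Up}=\beta\oplus\bigoplus_hf_h(\hat B)$. The claims on size and arity
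are immediate. Let $T'$ and $s'$ be the operators of the new program under
$H_\beta$. We record three facts about an interpretation $K$.

\begin{itemize}
\item[(G1)] If $K\le T'(K)$, then $K(A'')\in\{\un,\varphi\}$, and
$K(A'')=\varphi$ implies $K(A)\ne\un$. If $K=T'(K)$, the converse implication
holds too.
\item[(G2)] If $K(A'')=\varphi$, then the first argument of $g$ in $\hat A$
has the lower and upper values of $A$, and the body of $A^i$ has those of
$f_i(\hat B_A)$.
\item[(G3)] If $K(A'')=\un$, then that argument has lower value $\un$ and
upper value $\ov$. Moreover, $T'(K)(A^i)$ is $\beta$ if
$\hat B_A\equiv_KH(A)$, and $\un$ otherwise.
\end{itemize}
For (G1), note that $T'(K)$ defines $A'$ exactly when $K$ defines $A$, and
then with a value $\le_k\varphi$. If $A'$ is undefined, the body of $A''$ has
lower value $\varphi$ and upper value $\ov$. In (G2) we have
$\mathit{on}_A\equiv_K\ov$ and $\mathit{off}_A\equiv_K\un$. In (G3), both
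formulas have lower value $\un$ and upper value $\ov$. The lower and upper
values of the body of $A^i$ are therefore
\[
K(\mathit{Lo})\le_k\beta\quad\text{and}\quad K_\ov(\mathit{Up})\ge_k\beta .
\]
They agree exactly when $f_h(\hat B_A)\equiv_K\beta$ for all $h$. By
(C1)--(C3), this means $\hat B_A\equiv_KH(A)$.

\emph{First part.} Let $M=\sem^H_{\langle F,R\rangle}$. We show by induction
that each stage $K_n$ of the new program, restricted to the original atoms,
is a part of $M$. This holds for $n=0$. Assume it for $n$, and put
$K=K_n\oplus s'(K_n)$. Then $K\le K_{n+1}\le T'(K)$.

Call a derived atom $A$ of $R$ \emph{open} if $K(A'')=\varphi$. Call it
\emph{assumed} if it is not open and some $A^i$ is defined in $K$. Let $I$ be
the restriction of $M$ to the input and open atoms, and $J$ the restriction
of $H$ to the assumed atoms. We claim that, for every original atom $C$,
\begin{equation}\label{wide}
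K(\hat C)\le_k(I\oplus J)(C)\quad\text{and}\quad
(I\oplus J)_\ov(C)\le_kK_\ov(\hat C).
\end{equation}
This is clear for input atoms. There are three other cases.
\begin{itemize}
\item $C$ is open. Since $\varphi\ne\beta$, its gate is already defined in
$K_n$. By (G1) and the induction hypothesis, $K_n(C)=M(C)\ne\un$. As
$K\le T'(K)$, we have $\hat B_C\equiv_KM(C)$. By (G2), each $K(C^i)$ is $\un$
or $f_i(M(C))$. Now (C3) and monotonicity give (\ref{wide}).
\item $C$ is assumed. By (G3), each $K(C^i)$ is $\un$ or $\beta$, and (C2)
gives (\ref{wide}).
\item $C$ is neither. All arguments of $g$ have lower value $\un$ and upper
value $\ov$. So does $\hat C$, by monotonicity and (C3) at $x=\un$ and
$x=\ov$.
\end{itemize}
By (\ref{wide}), $\hat B\equiv_Kv$ implies $B\equiv_{I\oplus J}v$. So (G3)
shows that $J$ is sound for $I$, and $J\le M$ by Lemma~\ref{basic}(2). If a
derived atom $A$ of $R$ has $K_{n+1}(A)=v\ne\un$, then $\hat B_A\equiv_Kv$.
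Hence $B_A\equiv_{I\oplus J}v$, and $M(A)=T(M)(A)=v$.

\emph{Second part.} Now let $K$ be the limit of the $K_n$. If $K(C)=v\ne\un$
for an original atom $C$, then $\hat C\equiv_Kv$, by (G1), (G2), (C1) and
(C3). We show that every stage $I_n$ of the original program is a part of
$K$. This holds for $n=0$. If $I_n\le K$, the preceding observation gives
$T(I_n)\le K$.

Let $J=s(I_n)$, and let $\Delta$ be the set of atoms defined in $J$ but not
in $K$. These are derived atoms. Let $J'$ give the value $\beta$ to all $A^i$
with $A\in\Delta$, and $\un$ to all other atoms. By (G1) and (G3), $J'$ is
compatible with $K$. Every atom $C$ defined in $I_n\oplus J$ satisfies
\[
\hat C\equiv_{K\oplus J'}(I_n\oplus J)(C).
\]
For $C\in\Delta$ this is (C2). For the others it follows from the
observation above, since $K(C)=M(C)$ by the first part. As $J$ is sound for
$I_n$, we obtain $\hat B_A\equiv_{K\oplus J'}H(A)$ for all $A\in\Delta$. By
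(G3), $J'$ is sound for $K$, and so $J'\le K$. But then
$K(A)=T'(K)(A)=H(A)\ne\un$ for $A\in\Delta$. Thus $\Delta$ is empty, and
$I_{n+1}\le K$.
\end{proof}

\subsection{A Test Program}

For distinct $\alpha,\gamma\in\Bi$, let $Q_{\alpha,\gamma}$ be the single rule
\[
r(x)\leftarrow\med_\gamma\Bigl(e(x,x),\
\med_\gamma\bigl(\med_\alpha(e(x,y),r(y)):y\bigr)\Bigr).
\]
A finite directed graph $G$ gives a database $F_G$, in which $e(x,y)$ is
$\gamma$ on the edges and $\alpha$ elsewhere. Call a vertex \emph{safe} if no
path, possibly of length zero, leads from it to a vertex with a loop. Let
$Y$ be the set of safe vertices. The pairs $(x,y)$ with $x\in Y$ and either
$y\notin Y$ or $y=x$ form the \emph{cut} of $G$. None of them is an edge. Let
$F^Y$ be the database that is $\alpha$ on the cut and $\un$ elsewhere.

\begin{lemma}\label{test}
Consider $Q_{\alpha,\gamma}$ under $H_\alpha$.
\begin{enumerate}
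\item If $\alpha,\gamma\ne\un$, then $\sem$ gives $r(x)$ the value $\alpha$ on
$F^Y$ for safe $x$, and the value $\gamma$ on $F_G$ for unsafe $x$.
\item On $F_G$, the model $\aw$ gives $r(x)$ the value $\alpha$ for safe $x$
and $\gamma$ for unsafe $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two semantics are fixpoints of $T$ and $\Phi$, respectively. So the
claims for unsafe vertices follow by induction on the distance to a loop.

If $e$ is $\alpha$ on the cut and $r$ is $\alpha$ on $Y$, then for $x\in Y$ the
body of $r(x)$ has value $\alpha$, whatever the other atoms are. In (1), the
assignment of $\alpha$ to $r$ on $Y$ is therefore sound for $F^Y$. In (2), let
$I$ be the model $\aw$ and use Lemma~\ref{closed}. The interpretation of $r$
that is $\alpha$ on $Y$ and $\ov$ elsewhere is a prefixpoint of the first map,
so $I(r(x))\le_k\alpha$ on $Y$. Consequently, the interpretation that is
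$\alpha$ on $Y$ and $\un$ elsewhere is a postfixpoint of the second map. This
gives the reverse inequality.
\end{proof}

For the rest of this subsection, fix any rule set $R'$ with input predicate
$e$ and a derived predicate $r$. Write $\Phi_G$ for its operator $\Phi$ over
$F_G$. Consider the permutations of a domain that preserve a given subset.
The orbit of a ground atom under them is determined by its predicate, the
equalities among its arguments, and which arguments lie in the subset. So
the number of orbits is at most a constant $\nu$ that depends only on $R'$.

\begin{lemma}\label{local}
Fix $n$, a prime filter $\fq$ and $j\in\{1,2\}$. For each graph $G$, let $Z$ be
an interpretation invariant under all permutations of the vertices. Let
$X_n$ be obtained from $F_G$, from $(F_G)_\ov$, or from a constant
interpretation, by $n$ applications of $X\mapsto\Phi_G(X)\oplus Z$ or of
$X\mapsto\Phi_G(X)\otimes Z$. Then, in some graph, the condition
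$X_n(r(x))_j\in\fq$ has the same truth value at a safe and at an unsafe
vertex.
\end{lemma}

\begin{proof}
Membership in $\fq$ turns meets and joins into conjunctions and
disjunctions. The value of $Z$ at an atom depends only on its predicate and
the equalities among its arguments. By induction on $n$, the condition is
defined in each $G$ by a first-order formula of quantifier rank at most $nd$,
where $d$ is the quantifier depth of $R'$.

Take two long disjoint directed cycles, and add a loop to one vertex of the
first. A vertex of the first cycle far from the loop is unsafe, and a vertex
of the second is safe. Their neighborhoods of any prescribed radius are
isomorphic if the cycles are long enough. By Gaifman locality
\cite[Chapter 4]{Lib}, for a radius depending only on $nd$, they then satisfy
the same formulas of quantifier rank at most $nd$.
\end{proof}

The next lemma shows that any rewriting of the test program contains an
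atom that has the value $\beta$ on one database and a different defined value
on another. It also controls the direction of the change.

\begin{lemma}\label{change}
Let $\alpha,\gamma\ne\un$. Suppose that, for $\sem$, the rule set $R'$ under
$H_\beta$ agrees on $r$ with $Q_{\alpha,\gamma}$ under $H_\alpha$ on all
databases. Let $\fp,\fq$ be prime filters.
\begin{enumerate}
\item If $\fq\subseteq\fp$, $\alpha_j\in\fq$ and $\gamma_j\notin\fp$, there are
$\delta\ne\un$ and $l$ with $\beta_l\in\fq$ and $\delta_l\notin\fp$.
\item If $\fp\subseteq\fq$, $\alpha_j\notin\fq$ and $\gamma_j\in\fp$, there are
$\delta\ne\un$ and $l$ with $\beta_l\notin\fq$ and $\delta_l\in\fp$.
\end{enumerate}
In both cases $\delta$ can be chosen so that $(\beta_1,\delta_1)$ and
$(\beta_2,\delta_2)$ lie in every sublattice $\Lambda$ of $L\times L$ that
contains the diagonal, $(\alpha_1,\gamma_1)$ and $(\alpha_2,\gamma_2)$.
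\end{lemma}

\begin{proof}
Given $G$, let $E$ be the graph with the same vertices and no edges. Let $M$
and $N$ be the semantics of $R'$ on $F_G$ and $F_E$. Let $Z$ be $\beta$ where
$N$ is $\beta$, and $\un$ elsewhere. Like $N$, it is invariant under all
permutations.

Let $I_n$ be the stages of $R'$ on $F^Y$. They are invariant under the
permutations preserving $Y$, and each strict increase defines a new orbit.
So $I_\nu$ is their limit, and $I_\nu(r(x))=\alpha$ for safe $x$. We have
$F^Y\le F_G$ and $F^Y\le F_E$. By Lemma~\ref{basic}(3), each $s(I_n)$ is a
part of $N$. It is also a part of $H_\beta$, so
\begin{equation}\label{z}
s(I_n)\le Z\quad\text{for all }n .
\end{equation}

(1) Put $X_0=F_G$ and $X_{n+1}=\Phi_G(X_n)\oplus Z$. By (\ref{z}) and
induction, $I_n\le_kX_n$. So $X_\nu(r(x))_j\in\fq$ for safe $x$.

Write $X\lhd X'$ if $X(A)_l\in\fq$ implies $X'(A)_l\in\fp$, for all $A$ and $l$.
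The pairs $(u,v)$ for which $u\in\fq$ implies $v\in\fp$ form a sublattice of
$L\times L$ containing the diagonal. Hence $\Phi_G$ and $\oplus$ preserve
$\lhd$. Suppose that $Z\lhd M_\ov$ for every $G$. Since $F_G\le_kM_\ov$ and
$\Phi_G(M_\ov)\le_kM_\ov$, induction gives $X_n\lhd M_\ov$. For unsafe $x$ we
have $M_\ov(r(x))=\gamma$, so $X_\nu(r(x))_j\notin\fq$. This contradicts
Lemma~\ref{local}.

Thus $Z(A)_l\in\fq$ and $M_\ov(A)_l\notin\fp$ for some $G$, $A$ and $l$. Then
$N(A)=\beta\ne\un$, and $\delta=M(A)$ is not $\un$ because $1\in\fp$.

(2) Put $X_0=(F_G)_\ov$ and $X_{n+1}=\Phi_G(X_n)\otimes Z_\ov$. Then
$X_n\le_k(I_n)_\ov$ by induction. Indeed, an atom defined in $T(I_n)$ receives
the upper value of its body, and an atom defined in $s(I_n)$ is covered by
(\ref{z}). So $X_\nu(r(x))_j\notin\fq$ for safe $x$.

Define $\lhd$ with $\fp$ and $\fq$ exchanged, and suppose that $M\lhd Z_\ov$ for
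every $G$. Since $M\le_kX_0$ and $M\le_k\Phi_G(M)$, induction gives
$M\lhd X_n$. So $X_\nu(r(x))_j\in\fq$ for unsafe $x$, again contradicting
Lemma~\ref{local}. Thus $M(A)_l\in\fp$ and $Z_\ov(A)_l\notin\fq$ for some $G$,
$A$ and $l$. Then $N(A)=\beta\ne\un$, and we take $\delta=M(A)\ne\un$.

In both cases, Proposition~\ref{part} shows that $\beta$ and $\delta$ are also
the values of $A$ in $\aw^{H_\beta}$ for $R'$, on $F_E$ and on $F_G$. They are
therefore values of the same polynomial in the facts. Corresponding facts of
the two databases form the pairs $(\alpha,\alpha)$ and $(\alpha,\gamma)$. This
proves the claim about $\Lambda$.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{main}
A set $S\subseteq\Bi$ reduces to $\beta$ if and only if conditions (a)--(c) hold
for every $\alpha\in S\setminus\{\un\}$. In that case there is a clause by
clause translation that does not increase the maximum arity, and has linear
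size for fixed $\beta$ and fixed finite $S$. Otherwise, some rule set
$Q_{\alpha,\gamma}$ under $H_\alpha$, with $\alpha\in S$, has no translation.
\end{theorem}

\begin{proof}
Suppose the conditions hold. If $\beta=\un$, then $S\subseteq\{\un\}$ and
there is nothing to translate. Otherwise apply Proposition~\ref{translate}.

Conversely, let $\alpha\in S\setminus\{\un\}$, and suppose that every
$Q_{\alpha,\gamma}$ has a translation. Fix $j$ and put $a=\alpha_j$. Let
$\fq\subseteq\fp$ be prime filters with $a\in\fq$. Apply
Lemma~\ref{change}(1) with $\gamma_j=0$, $\gamma_{3-j}=1$ and
$\Lambda=\{(u,v):u\sqsubseteq a\sqcup v\}$. Taking $c=\delta_l$, we obtain:
\begin{equation}\label{star}
\text{there are $l$ and $c\notin\fp$ with $\beta_l\in\fq$ and
$\beta_l\sqsubseteq a\sqcup c$.}
\end{equation}

\emph{Condition (a).} Some component of $\alpha$ is nonzero, and so lies in a
prime filter. By (\ref{star}), some component of $\beta$ is nonzero.

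\emph{Condition (b).} Suppose that $a$ is not a local join of $\beta$. Consider
the elements $c$ such that $a\sqcup c=m\sqcup c$ for some
$m\in\{0,\beta_1,\beta_2,\beta_1\sqcup\beta_2\}$. No finite family of them has
meet $0$, so they all lie in one prime filter $\fp$.

Let $m$ be the join of those $\beta_l$ for which $\beta_l\sqsubseteq a\sqcup c$
for some $c\notin\fp$. As $L\setminus\fp$ is an ideal,
$m\sqsubseteq a\sqcup c_0$ for some $c_0\notin\fp$. If
$a\sqsubseteq m\sqcup c$ with $c\notin\fp$, then $c'=c\sqcup c_0$ satisfies
$a\sqcup c'=m\sqcup c'$ and lies outside $\fp$, which is impossible. So $a$ is
outside the ideal generated by $m$ and $L\setminus\fp$. Choose a prime filter
$\fq$ that contains $a$ and is disjoint from this ideal. Then $\fq\subseteq\fp$
and $m\notin\fq$. But (\ref{star}) gives $\beta_l\in\fq$ with
$\beta_l\sqsubseteq m$, a contradiction.

For local meets, let $\fp\subseteq\fq$ and $a\notin\fq$. Apply
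Lemma~\ref{change}(2) with $\gamma_j=1$, $\gamma_{3-j}=0$ and
$\Lambda=\{(u,v):a\sqcap v\sqsubseteq u\}$. We obtain $l$ and $d\in\fp$ with
$\beta_l\notin\fq$ and $a\sqcap d\sqsubseteq\beta_l$. The complements of the
prime filters of $L$ are the prime filters of its order dual, so this is
(\ref{star}) in the dual lattice. The preceding argument shows that $a$ is a
local meet.

\emph{Condition (c).} Let $\beta$ have components $b$ and $0$, with
$\alpha_j=b$ and $\alpha_{3-j}\ne0$. Put $\gamma_j=0$ and
$\gamma_{3-j}=\alpha_{3-j}$, so that $\gamma\ne\un$. If no two nonzero elements
below $b$ have meet $0$, then all of them lie in one prime filter $\fp$. Apply
Lemma~\ref{change}(1) with $\fq=\fp$ and $\Lambda=\{(u,v):v\sqsubseteq u\}$. We
get $\un\ne\delta\le_k\beta$ and $l$ with $\beta_l=b$ and $\delta_l\notin\fp$.
The other component of $\delta$ is $0$, so $\delta_l$ is a nonzero element below
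$b$. This contradicts the choice of $\fp$.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item Only $\un$ reduces to $\un$.
\item A value $\alpha$ reduces to $\fa$ if and only if both its components are
complemented in $L$ and, in case $\alpha=\ov$, two nonzero elements of $L$ have
meet $0$.
\item Let $L$ be a chain. Then $\alpha$ reduces to $\beta$ if and only if
$\alpha\in\{\un,\beta,\neg\beta\}$, or $\beta_1,\beta_2\neq0$ and
$\alpha_1,\alpha_2\in\{\beta_1,\beta_2\}$. In particular, over $\FOUR$ and over
$[0,1]\odot[0,1]$, exactly $\fa$, $\un$ and $\tr$ reduce to $\fa$.
\item The whole of $\Bi$ reduces to $\beta$ if and only if $L$ is a Boolean
algebra with more than two elements and $\beta_2$ is the complement of
$\beta_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) is condition (a).

(2) Group the $c_i$ according to whether $m_i$ is $0$ or $1$. Then $a$ is a
local join of $\fa$ exactly when there are $c,c'$ with $a\sqsubseteq c$,
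$a\sqcup c'=1$ and $c\sqcap c'=0$. This says that $a$ is complemented, and the
same holds for local meets. Condition (c) is automatic if $\alpha$ has a
complemented component other than $0$ and $1$. So it matters only for
$\alpha=\ov$.

(3) In a chain some $c_i$ is $0$ and some $d_i$ is $1$. So (b) says that
$\alpha_1,\alpha_2\in\{\beta_1,\beta_2\}$. The conclusion of (c) never holds.

(4) Suppose that $\Bi$ reduces to $\beta$. Then $1$ is a local join and $0$ is
a local meet of $\beta$, so $\beta_1\sqcup\beta_2=1$ and
$\beta_1\sqcap\beta_2=0$. Any $\beta$ with complementary components reduces to
$\fa$ by (2), and $\fa$ reduces to it by Theorem~\ref{main}. Reductions compose,
so it remains to decide when $\Bi$ reduces to $\fa$. This is answered by (2).
\end{proof}

The same test program settles the question for the any-world semantics.

\begin{theorem}\label{any}
A set $S\subseteq\Bi$ reduces to $\beta$ for $\aw$ if and only if
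\[
\beta\otimes\neg\beta\le_k\alpha\le_k\beta\oplus\neg\beta
\quad\text{for all }\alpha\in S .
\]
In that case the rules of $\Pg^H$ provide a translation of linear size.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{double}. Suppose that some $\alpha\in S$
violates the condition. Then, for some $j$, there is a prime filter $\fq$
satisfying one of the following.
\begin{itemize}
\item $\alpha_j\in\fq$ and $\beta_1,\beta_2\notin\fq$. Put $\gamma=\un$.
\item $\alpha_j\notin\fq$ and $\beta_1,\beta_2\in\fq$. Put $\gamma=\ov$.
\end{itemize}
Let $h:\Bi\to\FOUR$ be the homomorphism that tests each component for
membership in $\fq$. Then $h(\beta)=\gamma$ and $h(\alpha)_j\ne\gamma_j$.

Suppose that $R'$ translates $Q_{\alpha,\gamma}$. Let $X^G_n$ be the iterates
of $\Phi_G$, starting from the constant interpretation $\gamma$. Under $H_\un$,
the model $\aw$ is the least fixpoint of $\Phi$. Under $H_\ov$ it is the
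greatest, by Lemma~\ref{closed}. Since $\aw$ commutes with $h$, the sequence
$h(X^G_n)$ converges to the image of $\aw^{H_\beta}_{\langle F_G,R'\rangle}$. By
Lemma~\ref{test}(2), its limit at $r(x)$ is $h(\alpha)$ for safe $x$ and $\gamma$
for unsafe $x$.

Let $G'$ have as edges all pairs outside the cut of $G$. It contains $G$, has
the same safe set $Y$, and is invariant under the permutations preserving $Y$.
The monotone sequence $h(X^{G'}_n)$ therefore reaches its limit within $2\nu$
steps. If $\gamma=\un$, then
\[
h(X^{G'}_{2\nu})\le_kh(X^G_{2\nu})\le_k\lim_nh(X^G_n),
\]
and if $\gamma=\ov$ both inequalities are reversed. So the $j$-th component of
$h(X^G_{2\nu}(r(x)))$ is $h(\alpha)_j$ for safe $x$ and $\gamma_j$ for unsafe
$x$, in every $G$. This contradicts Lemma~\ref{local}, with $Z$ everywhere
$\un$.
\end{proof}

\section{Concluding remarks}

For function-free programs and finite databases, we have related every
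hypothesis to the well-founded semantics, and have determined which default
values can be replaced by a given one. The two notions of support agree on
three-valued programs and hypotheses, but they lead to different
classifications. When portions of default values may be adopted, the closed
world assumption replaces every hypothesis. When only whole values may be
adopted, it does so exactly over Boolean lattices with more than two elements.
Over $\FOUR$, the latter semantics has three classes of uniform hypotheses:
$H_\un$ is the weakest, $H_\fa$ and $H_\tr$ are equivalent, and $H_\ov$ is
incomparable with these two.

The negative part of Theorem~\ref{main} uses databases with underdefined facts.
We have not determined what happens when every fact is required to be defined.
We also leave open the reductions in which the target program may use several
default values.

\end{document}
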